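\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\ch}{\operatorname{ch}}
\newcommand{\per}{\operatorname{per}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\B}{\mathcal{B}}
\title{On Uniqueness of Phase Retrieval\\ for Strongly Disconnected Supports in Multidimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent\textbf{Abstract}: We describe the non-uniqueness of phase retrieval in dimension $d\ge2$ for objects consisting of $n\ge3$ sufficiently separated pieces in general position. The pieces are arbitrary non-zero distributions of a given size, and the competing solutions are only assumed to have compact support. We prove that the zero set of the Fourier transform has at most one irreducible component which is not shared by $n-2$ of the pieces. In particular, the solution is unique if no $n-2$ pieces have a common factor. For any given pieces and almost all admissible positions, every solution comes from flipping a factor common to all the pieces. This is a converse to the constructions of Novikov and Xu. It fails for two pieces.

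\section{Introduction}

We consider the recovery of a compactly supported function or distribution $f$ on $\R^d$ from the modulus of
\begin{equation}
\hat f(p)=\frac1{(2\pi)^d}\int_{\R^d}e^{ipx}f(x)\,dx,\quad p\in\R^d. \tag{1}
\end{equation}
By a \emph{solution} we mean any compactly supported distribution $g$ with $|\hat g|=|\hat f|$ on $\R^d$. The trivial solutions, said to be \emph{associated} to $f$, are
\begin{equation}
e^{i\alpha}f(x-y),\quad e^{i\alpha}\tilde f(x-y),\qquad\text{where }\tilde f(x)=\overline{f(-x)},\ \alpha\in\R,\ y\in\R^d. \tag{2}
\end{equation}
We say that $f$ is \emph{uniquely determined} if there are no other solutions.

For $d=1$, the solutions are obtained by conjugating zeros of $\hat f$; see [20]. For $d\ge2$, single zeros are replaced by irreducible components of the zero set of $\hat f$ in $\C^d$. Hence $f$ is uniquely determined if $\hat f$ is irreducible; see [16], [17], [6]. Almost all polynomials in several variables are irreducible [7]. However, this says nothing about a given $f$, and irreducibility of a transcendental entire function is difficult to check.

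Disconnected support has long been expected to remove most of the ambiguity. For $d=1$, Crimmins and Fienup [4] essentially reduced the ambiguity to common zeros of the transforms of the pieces, provided that the competing solutions satisfy the same separation condition as $f$. The algorithm of [12] also uses separation as a priori information. For finite sums of point masses, see [15].

On the other hand, Novikov and Xu [13] showed that no amount of separation gives uniqueness in multidimensions. In their Theorems 3.4 and 3.5, all the pieces contain one convolution factor or one differential operator, and this factor is flipped. Further examples use additive relations between the positions of the pieces; see [9], [14] and Remark 3.2 of [13]. It is natural to ask whether there is any other source of non-uniqueness.

We answer this question for $n\ge3$ pieces lying in small balls whose centres are in general position. The admissible radius depends on the centres only. We assume nothing about the shape or regularity of the pieces, and nothing about the support of a solution except compactness.

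First, we show that all components of the zero set of $\hat f$, except at most one, are shared by $n-2$ of the pieces; see Theorem 3.1. This gives a description of the solutions and an explicit uniqueness criterion; see Theorem 3.2.

Second, we show that, for any given pieces and almost all their positions in these balls, flipping a common factor is the only source of non-uniqueness. In this case every solution is automatically disconnected in the same way as $f$; see Theorems 3.3 and 3.4.

Third, we show that for exceptional positions there is one more mechanism, which joins two pieces by a bridge. We also show that the assumptions of general position and $n\ge3$ cannot be dropped; see Examples 3.1--3.3.

To our knowledge, results of this type were not available for arbitrary pieces. Our proof adapts several known tools to entire functions: the Wronskian method for vanishing sums [3], Stepanov's auxiliary polynomials [19], Steinmetz's dimension count for slowly growing coefficients [18], and the multiplicity operators of Binyamini and D. Novikov [2]. For related irreducibility results on polynomials with few terms, see [5].

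\section{Preliminaries}

Let $B_r(a)$ be the closed ball in $\R^d$ with centre $a$ and radius $r$. For an entire function $F$ on $\C^d$, let $F^*(p)=\overline{F(\bar p)}$. Thus $\hat f^*$ is the transform of $\tilde f$. We say that $F$ has \emph{type at most} $\rho$ if $\log|F(p)|\le\rho|p|+o(|p|)$.

If $\supp f\subseteq B_\rho(0)$, then $\hat f$ and its derivatives have type at most $\rho$. Conversely, an entire function of finite type with polynomial growth on $\R^d$ is the transform of a compactly supported distribution. An entire quotient of functions of finite type has finite type. In addition, for compactly supported distributions,
\begin{equation}
\ch\supp(u_1*u_2)=\ch\supp u_1+\ch\supp u_2, \tag{3}
\end{equation}
where $\ch$ denotes the convex hull; see [11].

A \emph{hypersurface} (a \emph{curve}, for $d=2$) always means an irreducible closed analytic hypersurface $\Gamma\subset\C^d$. We write $\ord_\Gamma F$ for the order of vanishing of $F$ along $\Gamma$. Every locally finite family of hypersurfaces with multiplicities is the zero divisor of an entire function. Let $\Gamma^*=\{\bar p:p\in\Gamma\}$. We call $\Gamma$ \emph{real} if $\Gamma^*=\Gamma$. A \emph{common factor} of several entire functions is a hypersurface on which they all vanish.

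We use the following standard facts; see [8], [10] for background.

(a) A sequence of subharmonic functions which is locally bounded above and converges almost everywhere to a finite limit converges in $L^1_{loc}$. If subharmonic $s_\nu$ converge in $L^1_{loc}$ to a continuous $s$, then $s_\nu\le s+o(1)$ locally uniformly (Hartogs' lemma).

(b) If the complex Hessians of plurisubharmonic functions $s_\nu$ on $\C^2$ converge weakly to that of $s$, then on each ball there are pluriharmonic $H_\nu$ such that $s_\nu-H_\nu\to s$ in $L^1$. Indeed, subtract from $s_\nu-s$ the Newtonian potential of its Laplacian, cut off outside a larger ball. This potential tends to zero in $L^1_{loc}$. The remainder is harmonic and its complex Hessian tends to zero smoothly, so the $\partial\bar\partial$-Poincar\'e lemma applies.

We also need the following result of [1].

\textbf{Theorem 2.1 (Ax)}: \textit{Let $y_1,\dots,y_r\in t\,\C[[t]]$, $r\ge1$, be linearly independent over $\mathbb Q$. Then the field $\C(y_1,\dots,y_r,e^{y_1},\dots,e^{y_r})$ has transcendence degree at least $r+1$ over $\C$.}

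\section{The main results}

\subsection{The zero set of the Fourier transform}

Let $d\ge2$, $n\ge3$. We say that distinct points $a_1,\dots,a_n\in\R^d$ are \emph{in general position} if
\begin{gather}
\text{no two of the segments }[a_i,a_j],\ i<j,\text{ are parallel}, \tag{4}\\
a_2-a_1,\dots,a_n-a_1\text{ are linearly independent over }\mathbb Q. \tag{5}
\end{gather}
Almost every configuration has these properties. Note that (4) excludes three collinear points. For $n=3$, general position just means that the points are not collinear.

We consider distributions of the form
\begin{equation}
f=\sum_{j=1}^nf_j,\qquad \supp f_j\subseteq B_\epsilon(a_j),\quad f_j\ne0. \tag{6}
\end{equation}
For a hypersurface $\Gamma$, let
\begin{equation}
m(\Gamma)=\min_j\ord_\Gamma\hat f_j,\qquad J(\Gamma)=\{j:\ord_\Gamma\hat f_j=m(\Gamma)\}. \tag{7}
\end{equation}
We always have $\ord_\Gamma\hat f\ge m(\Gamma)$. If the inequality is strict, we say that the pieces \emph{cancel} on $\Gamma$; then $\#J(\Gamma)\ge2$. Such a hypersurface is called a \emph{bridge} if $\#J(\Gamma)=2$, and \emph{principal} if $\#J(\Gamma)\ge3$.

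\textbf{Theorem 3.1}: \textit{Let $d\ge2$, $n\ge3$, and let $a_1,\dots,a_n$ be in general position. There is $\epsilon_0>0$, depending only on these points, such that for $\epsilon\le\epsilon_0$ and every $f$ of the form (6):}

\textit{(i) there is at most one principal hypersurface $X$,}

\textit{(ii) if $X$ exists, then $\ord_X\hat f=1$ and no $\hat f_j$ vanishes identically on $X$,}

\textit{(iii) every other component of the zero set of $\hat f$ is a common factor of at least $n-2$ of the $\hat f_j$.}

In particular, $\hat f$ is irreducible if no $n-2$ of the $\hat f_j$ have a common factor. By scaling, the theorem applies to arbitrary pieces supported in the balls $B_1(\lambda a_j)$ with $\lambda\ge1/\epsilon_0$. Our proof uses compactness and does not give a numerical value of $\epsilon_0$.

Item (iii) follows from (i) and (7). Items (i), (ii) are proved in Section 4 for $d=2$ and in Section 5 for $d\ge3$.

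\subsection{Uniqueness and description of the solutions}

\textbf{Theorem 3.2}: \textit{Let $f$ be as in Theorem 3.1. Then:}

\textit{(i) a compactly supported distribution $g$ is a solution if and only if, possibly after replacing $g$ by $\tilde g$,}
\begin{equation}
\hat g=\hat f\,P^*/P, \tag{8}
\end{equation}
\textit{where $P$ is an entire function dividing $\hat f$, and each component of the zero set of $P$ is a common factor of at least $n-2$ of the $\hat f_j$,}

\textit{(ii) if every common factor of $n-2$ of the $\hat f_j$ is real, in particular if there are none, then $f$ is uniquely determined.}

For example, $f$ is uniquely determined if four of the $\hat f_j$ have pairwise no common factor, whatever the remaining pieces are.

Note also that the zero set has only real components for the transform of a point mass, or of a constant multiple of the characteristic function of an ellipsoid or a parallelepiped. Hence $f$ is uniquely determined as soon as three of its pieces are of this kind. These pieces do not have to be known.

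\textbf{Theorem 3.3}: \textit{Let $f$ be as in Theorem 3.1, and suppose that there are no bridges. Then:}

\textit{(i) a compactly supported distribution is a solution if and only if it is associated to a sum}
\begin{equation}
g=\sum_{j=1}^ng_j,\qquad\supp g_j\subseteq B_{2\epsilon}(a_j),\qquad\hat g_j=\hat f_j\,P^*/P, \tag{9}
\end{equation}
\textit{where $P$ is an entire function dividing all the $\hat f_j$,}

\textit{(ii) if every common factor of all the $\hat f_j$ is real, in particular if there are none, then $f$ is uniquely determined.}

Theorems 3.2 and 3.3 are proved in Section 6.

\textbf{Theorem 3.4}: \textit{Let $d\ge2$, $n\ge3$, and let $u_1,\dots,u_n$ be any non-zero compactly supported distributions. Then the pieces $f_j(x)=u_j(x-t_j)$ have no bridges for all $(t_1,\dots,t_n)\in\R^{nd}$ outside a countable union of affine subspaces of codimension $d-1$.}

Theorem 3.4 is proved in Section 7.

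Thus, for arbitrary non-zero $u_j$ supported in $B_{\epsilon_0/2}(0)$, Theorem 3.3 applies for almost all $t_j\in B_{\epsilon_0/2}(a_j)$. This is the converse to Theorems 3.4 and 3.5 of [13], with the common factor understood as an entire function.

\textbf{Remark 3.1}: \textit{If $g$ is assumed to be supported in the same balls as $f$, then the products $\hat g_j\hat g_k^*$, $j\ne k$, can be read off from $|\hat f|^2$, as in [4], and (9) is elementary. The difficulty is that we know nothing about $\supp g$. For $d=1$, without such information, any non-real zero of $\hat f$ can be flipped.}

\subsection{Sharpness of the assumptions}

\textbf{Example 3.1 (bridges)}: Let $\omega=a_2-a_1$, $\mathcal A=1+\omega\cdot\nabla$, and
\[
b=\int_0^1e^{-s}\delta(x-a_1-s\omega)\,ds+\sum_{j\ge3}\delta(x-a_j).
\]
Following Theorem 3.3 of [13], we put
\begin{equation}
f=\mathcal Ab=\delta(x-a_1)-e^{-1}\delta(x-a_2)+\sum_{j\ge3}\mathcal A\delta(x-a_j),\qquad g=\mathcal A^*b=2b-f. \tag{10}
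\end{equation}
Then $g$ is a solution whose support contains the segment $[a_1,a_2]$, although no $n-1$ of the $\hat f_j$ have a common factor. Hence the number $n-2$ in Theorem 3.2 is optimal, and bridges must be excluded in Theorem 3.3.

\textbf{Example 3.2 (two pieces)}: Let $u$, $w$ be the characteristic functions of two balls centred at $0$, whose ratio of radii is not a ratio of positive zeros of the Bessel function $J_{d/2}$. Then $\hat u$, $\hat w$ have no common factor. Let $w_\pm(x)=w(x\mp a/2)$ and
\begin{equation}
f=(u-w_+)*(u+w_+)=u*u-(w*w)(x-a),\qquad g=(u-w_+)*(u+w_-). \tag{11}
\end{equation}
For every large $a$, $f$ has two pieces, while the solution $g$ has three. So, for $n=2$, neither separation nor generic position reduces the ambiguity to common factors. The case of proportional $u$, $w$ appears in Example 1 of [14]. We do not describe the ambiguity for $n=2$.

\textbf{Example 3.3 (special position)}: The functions $(1+2e^{ip_1})(1+3e^{ip_2})$ and $(2+e^{ip_1})(1+3e^{ip_2})$ have equal moduli. They correspond to non-associated systems of four point masses at the vertices of a square. Hence general position cannot be dropped.

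\section{Proof of Theorem 3.1 for $d=2$}

We first show that a principal curve carries a definite fraction of the zeros of $\hat f$. Two such curves would have to meet often. Their intersections are singular points of $\hat f$, and an auxiliary function shows that there are too few such points.

\subsection{Notation and a maximum principle}

We write
\begin{equation}
F=\hat f=\sum_{j=1}^ne_jF_j,\qquad e_j(p)=e^{ia_jp}, \tag{12}
\end{equation}
where each $F_j\not\equiv0$ is the transform of a distribution supported in $B_\epsilon(0)$. Let $A=\max|a_j|$, $K=\ch\{a_1,\dots,a_n\}$, $y=\operatorname{Im}p$, and $\B_R=\{p\in\C^2:|p|<R\}$. For a convex polygon $L$, possibly degenerate, let $\per L$ be its perimeter and $h_L(y)=\max_{x\in L}(-xy)$. Then $\max_j|e_j|=e^{h_K(y)}$.

All constants, and all thresholds for $\epsilon$, depend only on $a_1,\dots,a_n$ and on the parameters indicated. The threshold for ``large $R$'' and the terms $o(R)$ may depend on $f$.

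For an entire $P\not\equiv0$, we measure the density of zeros by
\begin{equation}
\sigma_P(R)=\frac3{2\pi R^3}\int_{\B_R}\Delta\log|P|. \tag{13}
\end{equation}
It is non-negative and additive under multiplication of functions. By Jensen's formula, with an absolute constant $C_0$,
\begin{equation}
\limsup_{R\to\infty}\sigma_P(R)\le C_0\rho\quad\text{if $P$ has type at most }\rho. \tag{14}
\end{equation}
Subharmonic functions on a curve are understood on its normalization.

\textbf{Lemma 4.1}: \textit{Let $\Gamma$ be a curve, $\kappa>0$, and let $\psi$ be subharmonic on $\Gamma\cap\B_{3R/2}$. Suppose that $\psi\le\kappa R/3-\kappa|y|$ for $|p|=R$. Then}
\begin{equation}
\psi(p_0)\le-\frac{\kappa R}6+\frac{\kappa|p_0|^2}{2R},\qquad p_0\in\Gamma\cap\B_R. \tag{15}
\end{equation}

\textit{Proof.} For $|p|=R$ we have $\operatorname{Re}(p_1^2+p_2^2)=R^2-2|y|^2\ge R^2-2R|y|$. Hence the subharmonic function $\psi-\frac\kappa{2R}\operatorname{Re}(p_1^2+p_2^2)$ is at most $-\kappa R/6$ there. The maximum principle gives (15). $\square$

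\subsection{Growth of the factors of $F$}

\textbf{Lemma 4.2}: \textit{Let $\delta>0$, and let $\epsilon$ be small, depending on $\delta$. Let $F=PQ$ with entire $P$, $Q$, and let $p_0\in\C^2$. Then for every large $R$ there are convex polygons $K_1\ni0$ and $K_2$ with $K=K_1+K_2$, and a zero-free holomorphic function $E$ on $\B_{2R}$ with $|E(p_0)|=1$, such that}
\begin{gather}
\log|PE|\le h_{K_1}(y)+\delta R,\qquad\log|Q/E|\le h_{K_2}(y)+\delta R\quad\text{on }\B_{2R}, \tag{16}\\
|\sigma_P(R)-\per K_1|\le\delta,\qquad|\sigma_Q(R)-\per K_2|\le\delta. \tag{17}
\end{gather}

\textit{Proof.} Suppose the contrary. Then there are $\epsilon_\nu\to0$ and data $f$, $P$, $Q$, $p_0$, depending on $\nu$, for which the conclusion fails for arbitrarily large $R$. We choose such a radius $R=R_\nu\ge\nu(1+|p_0|)$ so large that $\log|F_j(p)|\le R/\nu+2\epsilon_\nu|p|$ on $\C^2$. We also require that the means of $\log|P|$, $\log|Q|$, $\log|F_j|$ over the unit ball centred at $p_0$ are at least $-R/\nu$. By subharmonicity, the same lower bound holds on all larger concentric balls.

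It follows that $R^{-1}\log|F_j(Rp)|\to0$ in $L^1_{loc}$ and, along a subsequence, almost everywhere. Hence, at almost every $p$, one term of (12) dominates at $Rp$. By fact (a),
\[
s_\nu+s_\nu'\to h_K(y)\ \text{ in }L^1_{loc},\qquad\text{where }s_\nu=R^{-1}\log|P(Rp)|,\quad s_\nu'=R^{-1}\log|Q(Rp)|.
\]
Along a further subsequence, the complex Hessians of $s_\nu$ converge to a matrix of measures $T$ with $0\le T\le(\partial_j\bar\partial_kh_K)$.

We now find $T$. Let $b$ run over the edge vectors of $K$, oriented counterclockwise. Let $\eta_b$ be the inner unit normal, and let $m_b$ be Lebesgue measure on the half-hyperplane $\R^2+i\R_+\eta_b$. The complex Hessian of $h_K$ is $\sum_b\frac{b\otimes b}{4|b|}m_b$. Its density has rank one, so
\[
T=\sum_b\frac{b\otimes b}{4|b|}\lambda_bm_b,\qquad0\le\lambda_b\le1,
\]
with measurable $\lambda_b$. As a limit of Hessians, $T$ satisfies $\partial_2T_{1k}=\partial_1T_{2k}$. Writing $p=x+iy$ and separating real and imaginary parts, we get
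\begin{equation}
\sum_bb\,(\eta_b\cdot\nabla_x)(\lambda_bm_b)=0,\qquad\sum_bb\,(\eta_b\cdot\nabla_y)(\lambda_bm_b)=0. \tag{18}
\end{equation}
The half-hyperplanes are disjoint away from $y=0$. Therefore $\lambda_b$ depends only on $b\cdot x$. The second equation in (18) then becomes $\sum_b\lambda_b(b\cdot x)\,b=0$ on $\R^2$.

Fix $b$ and apply $\prod_{b'\ne b}(\eta_{b'}\cdot\nabla_x)$ to this identity. Since $K$ has no parallel edges, $\lambda_b$ is a polynomial. Being bounded, it is constant. The vectors $\lambda_bb$ and $(1-\lambda_b)b$ are thus the edges of polygons $K_1\ni0$ and $K_2$ with $K=K_1+K_2$, and $T$ is the complex Hessian of $h_{K_1}(y)$.

By fact (b), there are pluriharmonic $H_\nu$ on $\B_3$ such that $s_\nu-H_\nu\to h_{K_1}$ and $s_\nu'+H_\nu\to h_{K_2}$ in $L^1$. Fix $0<t<1$. The mean of $s_\nu$ over the ball of radius $t$ centred at $p_0/R$ lies between $-o(1)$ and $At+o(1)$, because the means of $s_\nu$, $s_\nu'$ are both at least $-1/\nu$. Hence $H_\nu(p_0/R)=O(t)+o(1)$ for every such $t$. So this value tends to zero, and we may assume that it equals zero.

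Take $E$ with $\log|E(Rp)|=-RH_\nu(p)$. For large $\nu$, Hartogs' lemma gives (16). The measure $\Delta h_{K_l}$ has mass $\frac{2\pi}3\per K_l$ in $\B_1$ and no mass on its boundary, which gives (17). This contradicts the choice of $R_\nu$. $\square$

\subsection{Principal curves have positive density}

\textbf{Lemma 4.3}: \textit{There is $\sigma_0>0$ with the following property for small $\epsilon$. If $\Gamma$ is a principal curve and $P$ is an entire function with zero divisor $\Gamma$, then $\liminf_{R\to\infty}\sigma_P(R)\ge\sigma_0$.}

\textit{Proof.} By (4), there is $\kappa_0>0$ such that
\begin{equation}
|(a_i-a_j)y|+|(a_k-a_l)y|\ge\kappa_0|y|,\qquad\max_{j\in I}(a_I-a_j)y\ge\kappa_0|y| \tag{19}
\end{equation}
for any two different pairs $\{i,j\}$, $\{k,l\}$, and any set $I$ of at least three indices. Here $a_I$ is the centroid of the $a_j$, $j\in I$. Let $\sigma_0=\kappa_0/(12n^2)$.

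Choose a coordinate derivative $\partial$ with $\partial P\not\equiv0$ on $\Gamma$, and put $S_j=\partial^{m(\Gamma)}F_j$. The functions $v_j=e_jS_j$, $j\in J(\Gamma)$, are not identically zero on $\Gamma$. Their sum vanishes on $\Gamma$, since the pieces cancel there. Hence each $v_j|_\Gamma$ belongs to a minimal linearly dependent subfamily. Since $\#J(\Gamma)\ge3$, one of the following cases occurs.

\textit{Case 1: there are two different pairs $\{i,j\}$, $\{k,l\}$ of proportional functions.} If $v_i=cv_j$ on $\Gamma$, then
\[
|S_iS_j|=|c|\,|S_j|^2|e_j/e_i|=|c|^{-1}|S_i|^2|e_i/e_j|.
\]
By (19), the function $\psi=\log|S_iS_jS_kS_l|$ satisfies $\psi\le4\epsilon R+o(R)-\kappa_0|y|$ on $\Gamma$ for $|p|=R$. For small $\epsilon$, Lemma 4.1 with $R\to\infty$ gives $\psi\equiv-\infty$ on $\Gamma$. This is impossible.

\textit{Case 2: there is a minimal relation $\sum_{j\in I}c_jv_j=0$ on $\Gamma$ with $\#I=r\ge3$.} The vector field $V_P=(\partial_2P)\partial_1-(\partial_1P)\partial_2$ is tangent to $\Gamma$. For $k\in I$, consider on $\Gamma$ the Wronskian
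\[
w_P=\det\big(V_P^l(c_jv_j)\big),\qquad0\le l\le r-2,\quad j\in I\setminus\{k\}.
\]
By the relation, it is independent of $k$ up to sign. By minimality, it is not identically zero. Fix $p_0\in\Gamma$ with $w_P(p_0)\ne0$.

Suppose that $\sigma_P(R)<\sigma_0$ for arbitrarily large $R$. Apply Lemma 4.2 with $\delta=\sigma_0$ for these $R$. Then $\per K_1\le2\sigma_0$, so $\log|PE|\le3\sigma_0R$ on $\B_{2R}$. On $\Gamma$ we have $V_{PE}=EV_P$, and hence $w_{PE}=E^\beta w_P$ with $\beta=(r-1)(r-2)/2\le n^2/2$. By Cauchy's estimates,
\[
\log|w_{PE}|\le(3\beta\sigma_0+n\epsilon)R+o(R)+\sum_{j\in I\setminus\{k\}}\log|e_j|,\qquad|p|=R,
\]
for every $k\in I$. Choosing the best $k$ and using (19), we obtain, for small $\epsilon$ and large $R$,
\[
\psi:=\log\Big|\frac{e^{ia_Ip}E^\beta w_P}{\prod_{j\in I}e_j}\Big|\le\frac{\kappa_0R}3-\kappa_0|y|\quad\text{on }\Gamma\text{ for }|p|=R.
\]
But $\psi(p_0)$ is finite and independent of $R$. This contradicts Lemma 4.1. $\square$

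\subsection{Singular points of $F$}

A point is called \emph{singular} if $F=\partial_1F=\partial_2F=0$ there.

\textbf{Lemma 4.4}: \textit{For small $\epsilon$ there is $p_*\in\C^2$ such that $F_j(p_*)\ne0$ and $|\partial^\alpha F_j(p_*)|\le C_\alpha\epsilon|F_j(p_*)|$ for all $j$ and all $\alpha\ne0$.}

\textit{Proof.} On $\B_2$, the subharmonic function $R^{-1}\log|F_j(Rp)|$ is at most $2\epsilon+o(1)$, and its mean is at least $-o(1)$. For large $R$, its $L^1(\B_2)$ norm, and hence the $L^1(\B_1)$ norm of its gradient, is at most $C\epsilon$. So the mean of $\sum_j|\nabla\log|F_j||$ over $\B_R$ is at most $C\epsilon$. By Fubini's theorem, the same holds, with a larger $C$, over some ball of radius $2$. Let $p_*$ be its centre.

Then $\Delta\log|F_j|$ has mass at most $C\epsilon$ in $|p-p_*|<3/2$. A zero of $F_j$ in $|p-p_*|<1$ would give at least an absolute positive mass, by Lelong's lower bound for the area of an analytic set. So there is no such zero for small $\epsilon$. It remains to apply Cauchy's estimates to the holomorphic functions $\partial_lF_j/F_j$. $\square$

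The next lemma says that singular points are isolated in a uniform way. The last step of its proof follows the idea of [2].

\textbf{Lemma 4.5}: \textit{There are constants $\mu$, $C_1$ such that, for small $\epsilon$, there is an entire $W\not\equiv0$ of type at most $C_1\epsilon$ with the following property. Let $p\in\C^2$, let $M\ge2$ bound all $|F_j|$ on the ball of radius $4$ centred at $p$, and let $s=|W(p)|M^{-C_1}$. Then $s\le1$, and for every $0<r\le s$ there is a bidisc centred at $p$, with radii at most $r$, on whose boundary}
\begin{equation}
|F|+|\partial_1F|+|\partial_2F|\ge s\,r^\mu e^{h_K(\operatorname{Im}p)}. \tag{20}
\end{equation}

\textit{Proof.} Let $\mathcal O$ be the ring of holomorphic germs at $0\in\C^2$, with maximal ideal $\mathfrak m$. For $\Phi\in\mathcal O$, let $I(\Phi)$ be the ideal generated by $\Phi$, $\partial_1\Phi$, $\partial_2\Phi$.

\textit{Step 1.} Let $\Phi_\tau(q)=\sum_j\tau_je^{ia_jq}$, $\tau\in\C^n\setminus\{0\}$. We claim that $\dim\mathcal O/I(\Phi_\tau)<\infty$. Otherwise there is a non-constant holomorphic arc $q(t)$, $q(0)=0$, along which
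\begin{equation}
\sum_j\tau_je^{ia_jq(t)}(1,a_j)=0\quad\text{in }\C^3. \tag{21}
\end{equation}
By (4), any three of the vectors $(1,a_j)$ are linearly independent.

If the arc lies in a line $\C\xi$, then (21) splits into sums over groups of indices with equal $a_j\xi$. The points of a group are collinear, so a group has at most two elements. This forces $\tau=0$.

If the arc does not lie in a line, let $k$ be the number of non-zero $\tau_j$, so that $k\ge4$. Assume, for example, that $\tau_1\ne0$. By (5), the $k-1$ series $y_j=i(a_j-a_1)q(t)$ with $j\ne1$, $\tau_j\ne0$ are linearly independent over $\mathbb Q$. They generate a field of transcendence degree at most $2$. By (21), their exponentials satisfy three independent affine equations. The total transcendence degree is therefore at most $2+(k-4)<k$. This contradicts Theorem 2.1.

\textit{Step 2.} For $\mu\ge1$ let $D=\dim\mathcal O/\mathfrak m^{\mu+1}$, and consider the linear map
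\[
T(\Phi):(\mathcal O/\mathfrak m^{\mu+1})^3\to\mathcal O/\mathfrak m^{\mu+1},\qquad(b_0,b_1,b_2)\mapsto b_0\Phi+b_1\partial_1\Phi+b_2\partial_2\Phi.
\]
We have $\dim\mathcal O/I(\Phi)\le\mu$ if and only if $\operatorname{rank}T(\Phi)\ge D-\mu$. Indeed, the rank condition gives $I+\mathfrak m^k=I+\mathfrak m^{k+1}$ for some $k\le\mu$, and then $\mathfrak m^k\subseteq I$ by Nakayama's lemma. The converse is clear.

So the sets $\{\tau:\dim\mathcal O/I(\Phi_\tau)>\mu\}$ are algebraic. They decrease with $\mu$, and their intersection is $\{0\}$ by Step 1. Hence one of them equals $\{0\}$. We fix this $\mu$.

\textit{Step 3.} Now let $\Phi(q)=\sum_j\tau_je^{ia_jq}F_j(p+q)$. The minors of $T(\Phi)$ of order $D-\mu$ are polynomials $\Delta_i(\tau,z)$, homogeneous in $\tau$. Here $z=z(p)$ lists the derivatives of the $F_j$ at $p$ of order at most $\mu+1$.

For the value of $z$ corresponding to $F_j\equiv1$, these minors have no common zero $\tau\ne0$. By the Nullstellensatz, they generate all forms in $\tau$ of some degree $l$. This property is the surjectivity of a matrix whose entries are polynomials in $z$. It is open in $z$, and it is preserved when the $F_j$ are multiplied by non-zero constants. By Lemma 4.4, it holds at $z(p_*)$ for small $\epsilon$.

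Let $w(z)$ be a maximal minor of this matrix which does not vanish at $z(p_*)$, and let $W(p)=w(z(p))$. Then $W\not\equiv0$ has type at most $C\epsilon$. By Cramer's rule, $w(z)\tau_j^l=\sum_ig_{ji}(\tau,z)\Delta_i(\tau,z)$. The polynomials $w$, $g_{ji}$ belong to a finite list independent of $f$. We take $\tau_j=e_j(p)e^{-h_K(\operatorname{Im}p)}$, so that $\max|\tau_j|=1$. Then
\begin{equation}
\Phi(q)=F(p+q)e^{-h_K(\operatorname{Im}p)},\qquad\max_i|\Delta_i|\ge|W(p)|M^{-C}. \tag{22}
\end{equation}

\textit{Step 4.} We may assume that $W(p)\ne0$. The columns of $T(\Phi)$ entering the largest minor span a subspace of codimension $\mu$. Hence, for $k=1,2$, this subspace contains a polynomial $\pi_k(q_k)$ of degree at most $\mu$ whose largest coefficient has modulus $1$. By Cramer's rule and (22), on the unit bidisc,
\[
|\pi_k(q_k)|\le\frac{M^C}{|W(p)|}\big(|\Phi|+|\partial_1\Phi|+|\partial_2\Phi|+|q|^{\mu+1}\big).
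\]
For $r\le1$, the polynomial $\pi_k(rt)$ has a coefficient of modulus at least $r^\mu$ and at most $\mu$ roots. So there is $r_k\in[r/2,r]$ with $|\pi_k|\ge cr^\mu$ on $|q_k|=r_k$, where $c=c(\mu)>0$. Take $C_1$ large. Then $s\le1$, and for $r\le s$ the term $|q|^{\mu+1}$ can be absorbed on the boundary of the bidisc with radii $r_1$, $r_2$. This gives (20). $\square$

The next lemma expresses the fact that singular points are few: the order of vanishing $N$ grows faster than the type.

\textbf{Lemma 4.6}: \textit{Let $k\ge1$ and $N=\lfloor k^{3/2}(2(n-1)!)^{-1/2}\rfloor$. For small $\epsilon$, depending on $k$, there is an entire $G\not\equiv0$ of type at most $Ak+1$ which vanishes to order at least $N$ at every singular point.}

\textit{Proof.} Let $\mathcal V_t$ be the complex linear span of the products $\prod_i\partial^{\alpha_i}F_{j_i}$ with $\sum_i(1+|\alpha_i|)\le t$, including the empty product. Then $\partial_l\mathcal V_t\subseteq\mathcal V_{t+1}$ and $\mathcal V_t\mathcal V_{t'}\subseteq\mathcal V_{t+t'}$. The elements of $\mathcal V_t$ are transforms of distributions supported in $B_{t\epsilon}(0)$.

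The numbers of these products have the generating function $(1-x)^{-1}\prod_{w\ge1}(1-x^w)^{-nw}$, which converges for $|x|<1$. So $\dim\mathcal V_t$ has a subexponential bound independent of $f$. Consequently, there is $t\le t_0(k,n)$ such that
\begin{equation}
\dim\mathcal V_{t+N+5k}\le2\dim\mathcal V_t. \tag{23}
\end{equation}

At a singular point, $e_1,\dots,e_n$ satisfy three linear equations, whose matrix has the columns
\[
(F_j,\ \partial_1F_j+ia_{j1}F_j,\ \partial_2F_j+ia_{j2}F_j),\qquad j=1,\dots,n.
\]
Its minors of order $3$ belong to $\mathcal V_5$. The minor $W_0$ of the first three columns is non-zero at $p_*$ for small $\epsilon$, by Lemma 4.4 and (4). By Cramer's rule, at singular points each $W_0e_j$ equals a fixed linear form in $e_4,\dots,e_n$ with coefficients in $\mathcal V_5$. For $n=3$ these forms are zero.

We look for a function
\[
G_0=\sum_{|\beta|=k}g_\beta\,e_1^{\beta_1}\cdots e_n^{\beta_n},\qquad g_\beta\in\mathcal V_t.
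\]
For $|\alpha|<N$, the derivative $\partial^\alpha G_0$ has the same form, with coefficients in $\mathcal V_{t+N}$. Substituting the above linear forms into $W_0^k\partial^\alpha G_0$, we get a form of degree $k$ in $e_4,\dots,e_n$ with coefficients in $\mathcal V_{t+N+5k}$. We require all these coefficients to be zero.

By (23), this is a homogeneous system of at most $2N^2(k+1)^{n-4}\dim\mathcal V_t$ linear equations over $\C$. The number of unknowns is
\[
\binom{k+n-1}{n-1}\dim\mathcal V_t\ge\frac{(k+1)^{n-1}}{(n-1)!}\dim\mathcal V_t,
\]
which is larger. Hence there is a solution with some $g_\beta\not\equiv0$.

By (5), the points $\sum_j\beta_ja_j$, $|\beta|=k$, are distinct. For small $\epsilon$, the terms of $G_0$ are thus transforms of distributions with disjoint supports, so $G_0\not\equiv0$. By construction, $G_0$ vanishes to order at least $N$ at every singular point where $W_0\ne0$. We take $G=W_0^NG_0$. Its type is at most $Ak+(t_0+3N)\epsilon$. $\square$

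\subsection{End of the proof}

We first fix the constants. Up to translation, the summands of $K$ form a compact family. None of them is a segment of positive length, since $K$ has no parallel edges. Hence there is $\kappa>0$ such that every summand of perimeter at least $\sigma_0/2$ contains a disc of radius $\kappa$. Let $C_2=2(C_1(\mu+1)+3)$. We choose $\delta>0$ and then a large $k$ such that, with $\rho=Ak+1$ and $N$ as in Lemma 4.6,
\begin{equation}
\delta\le\frac{\sigma_0}4,\qquad C_2\delta\le\frac\kappa6,\qquad\frac{C_0\rho}{\sigma_0}\le\frac N2,\qquad\frac{4\mu\rho}N\le\frac\kappa6. \tag{24}
\end{equation}
Finally, let $\epsilon<\delta$ be so small that the above lemmas apply and $C_0(1+C_1)\epsilon<\sigma_0$.

Let $X$ be a principal curve, let $P$ be an entire function with zero divisor $X$, and let $Q=F/P$. By Lemma 4.3 and (14), neither $W$ nor any $F_j$ vanishes identically on $X$. If $\ord_XF\ge2$, all points of $X$ are singular. This contradicts (20) at a point of $X$ where $W\ne0$, because $X$ meets the boundary of every bidisc centred at this point. Item (ii) is proved. In particular, $Q\not\equiv0$ on $X$.

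Suppose now that there is a second principal curve. Then $\liminf\sigma_Q(R)\ge\sigma_0$ by Lemma 4.3.

By Lemma 4.3, (14) and (24), we have $\ord_XG\le N/2$. So some derivative $G_1$ of $G$, of order at most $N/2$, is not identically zero on $X$. It has type at most $\rho$ and vanishes to order at least $N/2$ at all singular points. Fix a regular point $p_0$ of $X$ where $WG_1Q\ne0$, and apply Lemma 4.2 with large $R$.

Let $p\in X\cap\B_{3R/2}$ be a point where $WG_1\ne0$, and let $y=\operatorname{Im}p$. Put
\[
M=e^{2\delta R},\qquad s=|W(p)|M^{-C_1},\qquad\gamma=|G_1(p)|e^{-2\rho R}\le1,\qquad r=\tfrac12s\gamma^{2/N}.
\]
With $y$ fixed, consider near $p$ the holomorphic map
\[
\Psi=\big(PE\,e^{-h_{K_1}(y)},\ (Q/E)\,e^{-h_{K_2}(y)}\big).
\]
The product of its components is $Fe^{-h_K(y)}$. By (16), both components and their first derivatives are bounded by $M$ on the unit bidisc centred at $p$. Therefore, for large $R$, (20) gives $|\Psi|\ge M^{-2}sr^\mu$ on the boundary of a bidisc centred at $p$ with radii at most $r$. We claim that also
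\begin{equation}
|\Psi(p)|\ge M^{-2}sr^\mu. \tag{25}
\end{equation}
Otherwise, $\Psi$ has the same degree on this bidisc over $0$ as over $\Psi(p)$. The latter degree is positive, since $\Psi$ is holomorphic. So $P$ and $Q$ have a common zero $p'$ with $|p'-p|\le2r$, and $p'$ is a singular point of $F=PQ$. On the ball of radius $2$ centred at $p'$ we have $|G_1|\le e^{2\rho R}$. The Schwarz lemma now gives $\gamma\le r^{N/2}<\gamma$, which is absurd. This proves (25).

Since $P(p)=0$, we have $|\Psi(p)|=|Q(p)/E(p)|e^{-h_{K_2}(y)}$. Taking logarithms in (25) and using (24), we obtain
\begin{equation}
\psi:=(\mu+1)\log|W|+\frac{2\mu}N\log|G_1|-\log|Q/E|\le C_2\delta R+\frac{4\mu\rho}NR-h_{K_2}(y)\le\frac{\kappa R}3-h_{K_2}(y). \tag{26}
\end{equation}
The function $\psi$ is subharmonic on $X\cap\B_{3R/2}$ outside the discrete set of zeros of $Q$. By (26) it is bounded above, so it extends subharmonically across this set.

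By (17), $\per K_2\ge\sigma_0/2$ for large $R$. Hence $K_2\subseteq K$ contains a disc of radius $\kappa$ with some centre $c$, $|c|\le A$, and $h_{K_2}(y)\ge-cy+\kappa|y|$. So Lemma 4.1 applies to $\psi-cy$. It shows that $\psi(p_0)\to-\infty$ as $R\to\infty$. However, $\psi(p_0)$ is finite and independent of $R$, since $|E(p_0)|=1$.

This contradiction proves item (i). Theorem 3.1 is proved for $d=2$.

\section{Proof of Theorem 3.1 for $d\ge3$}

The orthogonal projection onto almost every two-dimensional plane preserves (4) and (5). We choose such a plane and write $p=(p',p'')\in\C^2\times\C^{d-2}$ accordingly. Let $a_j'$ be the projected points, and let $\epsilon_0$ be their constant from Section 4. We decrease it so that the discs $B_{\epsilon_0}(a_j')$ are disjoint.

For every $p''$, the function $\hat f_j(\cdot,p'')$ is the transform of a distribution supported in $B_\epsilon(a_j')$. This distribution is non-zero for almost all $p''$.

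Let $X$ be a principal hypersurface. First, $X$ is not of the form $\C^2\times X''$. Otherwise, for every derivative $\partial^\alpha$ in $p''$ of order $m(X)$, we would have $\sum_j\partial^\alpha\hat f_j(\cdot,p'')\equiv0$ for $p''\in X''$. The terms are transforms of distributions with disjoint supports, so each would vanish. This contradicts the definition of $m(X)$.

Next, almost every plane $\Pi=\C^2\times\{p''\}$ meets $X$. Indeed, for $p\notin X$, let $r(p)$ be the distance from $p$ to $X$ within the plane $\Pi$ through $p$. Since $\C^d\setminus X$ is pseudoconvex and connected, $-\log r$ is plurisubharmonic or identically $-\infty$, by Hartogs' theorem. The second case was just excluded. So $r$ is finite almost everywhere.

Let $Z$ be the zero set of $\hat f\hat f_1\cdots\hat f_n$. By Sard's theorem, almost every $\Pi$ is transversal to the regular part of $Z$. The singular part of $Z$ has dimension at most $d-2$, so it meets almost every $\Pi$ in an at most countable set. For such $\Pi$, the restrictions of $\hat f$, $\hat f_j$ have the same orders along each component of $X\cap\Pi$ as $\hat f$, $\hat f_j$ have along $X$. In addition, different hypersurfaces give different curves.

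Thus every principal hypersurface gives a principal curve in almost every $\Pi$. Items (i) and (ii) now follow from the case $d=2$. Theorem 3.1 is proved.

\section{Proofs of Theorems 3.2 and 3.3}

Since $|P^*|=|P|$ on $\R^d$, formulas (8) and (9) give solutions.

Conversely, let $g$ be a solution. Then $\hat g\hat g^*=\hat f\hat f^*$ on $\C^d$. If the principal hypersurface $X$ exists, one of $\hat g$, $\hat g^*$ vanishes on it. Replacing $g$ by $\tilde g$ if necessary, we assume that $\hat g$ does. Let
\[
k(\Gamma)=\ord_\Gamma\hat f-\ord_\Gamma\hat g.
\]
Then $k(\Gamma^*)=-k(\Gamma)$, and $k(X)\le0$ by item (ii) of Theorem 3.1.

Let $P$ be an entire function with $\ord_\Gamma P=\max(k(\Gamma),0)$ for all $\Gamma$. It divides $\hat f$. The function $\hat gP/(\hat fP^*)$ is entire, has no zeros, and has modulus one on $\R^d$. So it equals $e^{iH}$, where $H$ is entire and $H^*=H$. Replacing $P$ by $Pe^{-iH/2}$, we get (8). Since $P$ does not vanish identically on $X$, item (iii) of Theorem 3.1 gives item (i) of Theorem 3.2.

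If $\Gamma$ is real, then $k(\Gamma)=0$. Under the assumption of item (ii) of Theorem 3.2, we therefore have $k\equiv0$. Then $\hat g/\hat f$ has no zeros, has finite type, and has modulus one on $\R^d$. Hence it equals $e^{i\alpha+iyp}$ with real $\alpha$, $y$. Theorem 3.2 is proved.

Suppose now that there are no bridges. Then $\ord_\Gamma\hat f=m(\Gamma)$ for all $\Gamma\ne X$, so $P$ divides every $\hat f_j$. Item (ii) of Theorem 3.3 follows as above.

The entire function $\hat f_jP^*/P=\hat f_j\hat g/\hat f$ has finite type, and its modulus on $\R^d$ is $|\hat f_j|$. So it is the transform of a compactly supported distribution $g_j$, and $g=\sum_jg_j$. In addition, $g_j*\tilde g_1=f_j*\tilde f_1$. By (3),
\[
\ch\supp g_j-\ch\supp g_1\subseteq B_{2\epsilon}(a_j-a_1),\qquad j=1,\dots,n.
\]
We translate $g$ so that $a_1\in\supp g_1$; this only multiplies $P$ by an exponential. Then $\supp g_j\subseteq B_{2\epsilon}(a_j)$ for all $j$. Theorem 3.3 is proved.

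\section{Proof of Theorem 3.4}

The quantities (7) do not depend on the $t_j$. Since $n\ge3$, a bridge $\Gamma$ is a component of the zero set of some $\hat u_l$. So there are at most countably many candidates for $\Gamma$.

Fix one of them, with $J(\Gamma)=\{j,k\}$. The quotient $\hat u_k/\hat u_j$ restricts to a non-zero meromorphic function on $\Gamma$. The pieces cancel on $\Gamma$ if and only if
\begin{equation}
e^{i(t_j-t_k)p}=-\hat u_k(p)/\hat u_j(p)\quad\text{on }\Gamma. \tag{27}
\end{equation}
Suppose that two values of $t_j-t_k$ satisfy (27) and differ by $s\ne0$. Then $e^{isp}=1$ on $\Gamma$, so $\Gamma$ is a hyperplane $sp=\mathrm{const}$. In particular, $\Gamma$ determines the direction of $s$. Hence all the values of $t_j-t_k$ satisfying (27) lie on one line. The corresponding $(t_1,\dots,t_n)$ lie in an affine subspace of codimension $d-1$. Theorem 3.4 is proved.

\section*{References}

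[1] J. Ax, ``On Schanuel's conjectures'', Annals of Mathematics, 93, 252--268 (1971)

[2] G. Binyamini, D. Novikov, ``Multiplicity operators'', Israel Journal of Mathematics, 210, 101--124 (2015)

[3] W. D. Brownawell, D. W. Masser, ``Vanishing sums in function fields'', Mathematical Proceedings of the Cambridge Philosophical Society, 100, 427--434 (1986)

[4] T. R. Crimmins, J. R. Fienup, ``Uniqueness of phase retrieval for functions with sufficiently disconnected support'', Journal of the Optical Society of America, 73, 218--221 (1983)

[5] C. Fuchs, V. Mantova, U. Zannier, ``On fewnomials, integral points, and a toric version of Bertini's theorem'', Journal of the American Mathematical Society, 31, 107--134 (2018)

[6] P. Grohs, S. Koppensteiner, M. Rathmair, ``Phase retrieval: uniqueness and stability'', SIAM Review, 62, 301--350 (2020)

[7] M. H. Hayes, J. H. McClellan, ``Reducible polynomials in more than one variable'', Proceedings of the IEEE, 70, 197--198 (1982)

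[8] L. H\"ormander, ``Notions of Convexity'', Birkh\"auser (1994)

[9] Ph. Jaming, ``Phase retrieval techniques for radar ambiguity problems'', Journal of Fourier Analysis and Applications, 5 (1999)

[10] P. Lelong, L. Gruman, ``Entire Functions of Several Complex Variables'', Springer (1986)

[11] J. L. Lions, ``Supports dans la transformation de Laplace'', Journal d'Analyse Math\'ematique, 2, 369--380 (1952)

[12] B. Leshem, R. Xu et al., ``Direct single-shot phase retrieval from the diffraction pattern of separated objects'', Nature Communications, 7, 10820 (2016)

[13] R. G. Novikov, T. Xu, ``On non-uniqueness of phase retrieval in multidimensions'', Journal of Fourier Analysis and Applications, 32, 26 (2026); arXiv:2407.05030

[14] R. G. Novikov, T. Xu, ``On phase retrieval for continuous and discrete Fourier transforms'', arXiv:2604.25662 (2026)

[15] J. Ranieri, A. Chebira, Y. M. Lu, M. Vetterli, ``Phase retrieval for sparse signals: uniqueness conditions'', arXiv:1308.3058 (2013)

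[16] J. Rosenblatt, ``Phase retrieval'', Communications in Mathematical Physics, 95, 317--343 (1984)

[17] J. L. C. Sanz, T. S. Huang, ``Unique reconstruction of a band-limited multidimensional signal from its phase or magnitude'', Journal of the Optical Society of America, 73, 1446--1450 (1983)

[18] N. Steinmetz, ``Eine Verallgemeinerung des zweiten Nevanlinnaschen Hauptsatzes'', Journal f\"ur die reine und angewandte Mathematik, 368, 134--141 (1986)

[19] S. A. Stepanov, ``On the number of points of a hyperelliptic curve over a finite prime field'', Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya, 33, 1171--1181 (1969)

[20] A. Walther, ``The question of phase retrieval in optics'', Optica Acta, 10, 41--49 (1963)

\end{document}
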